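# MINARES in Finite Precision: A Cube-Root Barrier and a Variant That Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINARES minimizes $\|Ar_k\|$ in the $k$th Krylov subspace of a symmetric, possibly singular, system $Ax\approx b$. We study how small it can make $\|Ar_k\|/(\|A\|^2\|b\|/\|A\|)$ with unit roundoff $u$, when $\kappa$ bounds the ratio of the extreme nonzero singular values of $A$. We construct positive definite systems of order 4, and singular inconsistent systems of order 5, on which this quantity exceeds a constant times $\min\{u\kappa^2,u^{1/3}\}$ for every iterate, although the final estimate reported by the method is $O(u)$. This holds in binary round-to-nearest arithmetic without fused multiply-adds. We prove a matching upper bound for every symmetric system, without reorthogonalization, when the iteration stops at a suitable tolerance. The match is up to factors polynomial in the dimension and the iteration count. No solver that returns a floating-point vector can improve on $\min\{u\kappa,u^{1/2}\}$ in the worst case. A variant of MINARES with the same storage and the same matrix-vector products attains that level, up to the same polynomial factors.

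## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and nonzero, let $b\neq0$, and consider the problems

$$
Ax=b\qquad\text{and}\qquad \min\|Ax-b\|. \tag{1.1}
$$

The solver MINARES of Montoison, Orban, and Saunders [7] chooses $x_k\in\mathcal K_k(A,b)$ to minimize $\|Ar_k\|$, where $r_k=b-Ax_k$. In exact arithmetic $\|Ar_k\|$ decreases to zero whether or not $A$ is singular and whether or not $Ax=b$ is consistent. On these grounds the method is recommended in [7] for all symmetric systems. We ask how much of the guarantee survives rounding.

The table gives our answer for the worst case of $\|Ar_k\|/(\|A\|\|b\|)$ over systems with $\|A\|\|A^\dagger\|\le\kappa$. The lower bounds hold with absolute constants, for $u$ small enough and $\kappa$ large enough. The upper bounds require a stopping rule and carry factors polynomial in $n$ and $k$.

| Solver | Worst case | Lower bound | Upper bound |
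|---|---|---|---|
| MINARES | $\min\{u\kappa^2,\ u^{1/3}\}$ | Theorem 3.1 | Theorem 4.4 |
| MINARES-QLP (section 5) | $\min\{u\kappa,\ u^{1/2}\}$ | Theorem 3.2 | Theorem 5.1 |
| Any solver | at least $\min\{u\kappa,\ u^{1/2}\}$ | Theorem 3.2 | |

In double precision, $u^{1/3}\approx5\times10^{-6}$ and $u^{1/2}\approx10^{-8}$.

The closest earlier work is by Sleijpen, van der Vorst, and Modersitzki [13]. They showed that for nonsingular $A$, the vector recurrence of MINRES contributes a term bounded by a multiple of $u\kappa^2$ to the residual, and they illustrated the effect experimentally. MINARES contains that recurrence, and our examples exploit it. Choi, Paige, and Saunders [2] avoid it in MINRES-QLP by reflections from the right, and our variant adapts their idea. Du, Fan, and Wang [4] give other implementations of MINARES, with theory in exact arithmetic. Sinha [12] gives floating-point examples for steepest descent and CG. Dereziński, Nakatsukasa, and Rebrova [3] obtain convergence rates for the backward error that are independent of $\kappa$. We know of no earlier rounding error analysis of MINARES.

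An analysis in the style of [13] does not suffice here. MINARES nests two triangular recurrences, and on an inconsistent system the first triangular factor tends to singularity as the method converges. We show that the auxiliary vectors can grow only as fast as the estimate of $\|Ar_k\|$ decreases, and that each large vector meets a small coefficient. Thus the second recurrence costs no further power of $\kappa$, and singularity costs none either.

### 1.1. Notation

Norms are Euclidean or spectral unless marked $F$. Vector $e_j$ is the $j$th unit vector, $x(j)$ is the $j$th entry of $x$, and $\mathcal E_j=\operatorname{span}\{e_1,\dots,e_j\}$. Trailing zeros are added or dropped as dimensions require. We write $X=Y+O(\alpha)$ if $\|X-Y\|\le C\alpha$ for an absolute constant $C$, and $\alpha\asymp\beta$ if each is $O$ of the other. We set $\kappa=\|A\|\|A^\dagger\|$.

Arithmetic is binary with $p$ significant bits, rounding to nearest, and $u=2^{-p}$. There is no underflow, overflow, or fused multiply-add. Quantities produced by an algorithm are the computed ones, but $r_k=b-Ax_k$ and $Ar_k$ are evaluated exactly. Proofs are in Appendix A.

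## 2. Symmetric systems in finite precision

All error bounds below are homogeneous in $A$ and $b$, so except in section 3 we take $\|A\|=\|b\|=1$.

### 2.1. The Lanczos process

The process starts from $v_0=0$ and $\beta_1v_1=b$, and computes

$$
q=Av_j-\beta_jv_{j-1},\qquad \alpha_j=v_j^Tq,\qquad \beta_{j+1}v_{j+1}=q-\alpha_jv_j,
$$

with $\beta_{j+1}\ge0$ normalizing $v_{j+1}$. If $\beta_{\ell+1}=0$ it ends, and later quantities are taken as zero. Otherwise $\ell=\infty$.

Fix an iteration $k\le\ell$ and let $m=\min\{k+2,\ell\}$. Let $V=[v_1\ \cdots\ v_m]$, and let $T$ be the symmetric tridiagonal matrix of order $m$ with entries $\alpha_j,\beta_j$. Its leading $i\times j$ block is $T_{i,j}$, and $V_j$ is the first $j$ columns of $V$.

If $A$ has at most $n_A$ nonzeros per row, put $\nu=(n+n_A\|\,|A|\,\|)u$. Paige [8, 9] proved that when $k\nu$ is below an absolute constant,

$$
\begin{gathered}
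AV=VT+\beta_{m+1}v_{m+1}e_m^T+F,\qquad Fe_j=O(\nu),\qquad \|T\|=O(1),\\
\|v_j\|=1+O(\nu),\qquad \beta_{j+1}v_j^Tv_{j+1}=O(\nu)\qquad(j\le m).
\end{gathered} \tag{2.1}
$$

The term in $\beta_{m+1}$ vanishes on $\mathcal E_{k+1}$. We assume nothing more about orthogonality.

### 2.2. MINARES

We recall the algorithm of [7, section 4]. Plane reflections reduce $T_{k+1,k}$ to an upper triangular $R_k$ with diagonals $\lambda_j,\gamma_j,\varepsilon_j$. Let $N_k$ be the $(k+2)\times k$ matrix whose $j$th column holds $\lambda_j,\gamma_j,\varepsilon_j$ in rows $j,j+1,j+2$.

Further reflections reduce $N_k$ to an upper triangular $U_k$ with diagonals $\mu_j,\phi_j,\rho_j$. They transform $\beta_1(\alpha_1e_1+\beta_2e_2)$ into $\bar z_k\in\mathbb R^{k+2}$, whose first $k$ entries form $z_k=(\zeta_1,\dots,\zeta_k)$. A reflection determined by a zero vector is taken as $\operatorname{diag}(1,-1)$. The computed norm $\psi_k$ of the last two entries of $\bar z_k$ is the method's estimate of $\|Ar_k\|$.

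With $x_0=0$, the vectors are updated by

$$
\begin{aligned}
w_k&=(v_k-\gamma_{k-1}w_{k-1}-\varepsilon_{k-2}w_{k-2})/\lambda_k,\\
d_k&=(w_k-\phi_{k-1}d_{k-1}-\rho_{k-2}d_{k-2})/\mu_k,\\
x_k&=x_{k-1}+\zeta_kd_k,
\end{aligned} \tag{2.2}
$$

evaluated as written. The matrices $W_k$ and $D_k$ have columns $w_j$ and $d_j$.

**Lemma 2.1.** *For $j\le k$ there are orthogonal $Q_j$ and $\widetilde Q_j$ such that, up to errors $O(k\nu)$,*

$$
\begin{gathered}
T_{j+1,j}=Q_j\begin{bmatrix}R_j\\0\end{bmatrix},\qquad
T_{j+2,j+1}Q_j\begin{bmatrix}I_j\\0\end{bmatrix}=N_j=\widetilde Q_j\begin{bmatrix}U_j\\0\end{bmatrix},\\
T_{j+2,j+1}T_{j+1,j}=\widetilde Q_j\begin{bmatrix}U_jR_j\\0\end{bmatrix},\qquad Te_1=\widetilde Q_j\bar z_j .
\end{gathered}
$$

## 3. Limits on accuracy

### 3.1. A Neumann problem

Let $\delta$ be a power of two with $2\sqrt u\le\delta\le1/8$, and let $\theta=\delta+2u/\delta$, so that $\delta<\theta\le3\delta/2$. The matrix

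$$
A^{(5)}=\begin{bmatrix}
1&1\\
1&1+\delta&\delta\\
&\delta&1+\delta&1\\
&&1&1+\theta&\theta\\
&&&\theta&\theta
\end{bmatrix}
$$

has floating-point entries. Up to signs, it is a one-dimensional Neumann operator with conductivities $1,\delta,1,\theta$. It is positive semidefinite with null vector $\xi=(1,-1,1,-1,1)$, so $A^{(5)}x=e_1$ is inconsistent. Its leading block $A^{(4)}$ of order 4 is positive definite.

For either matrix and $b=e_1$, the last iterate defined in [7] is $x_4$. In exact arithmetic it satisfies $Ar_4=0$.

**Theorem 3.1.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $A=A^{(4)}$ or $A^{(5)}$, $b=e_1$, and $2\sqrt u\le\delta\le\delta_0$. Then $\|A\|\asymp1$, $\kappa\asymp1/\delta$, and MINARES satisfies*

1. *$\|Ar_k\|\ge c\delta$ for $0\le k\le3$, and $\|Ar_1\|=O(\delta)$;*
2. *$\psi_4=O(u)$, but $\|Ar_4\|\ge u/(8\delta^2)$.*

For a large bound $\kappa_0$ on $\kappa$, take $\delta\asymp\max\{1/\kappa_0,u^{1/3}\}$. Then *every* iterate has $\|Ar_k\|$ at least a constant times $\min\{u\kappa_0^2,u^{1/3}\}$, so no stopping rule helps.

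With the smallest admissible $\delta$, monotonicity fails badly. The A-residual is $O(\sqrt u)$ at the first iteration and at least $1/64$ at the fourth, when the method reports convergence.

### 3.2. An arbitrary solver

**Theorem 3.2.** *Let $\delta$ be a power of two with $2u\le\delta\le1/8$, and let*

$$
A=\begin{bmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{bmatrix},\qquad
b=\begin{bmatrix}1\\u/(8\delta)\end{bmatrix},
$$

*so that $\kappa=1/\delta$. Every floating-point vector $x$ satisfies $\|A(b-Ax)\|\ge\min\{u/(8\delta),\ \delta/2\}$.*

The choice $\delta\asymp\max\{1/\kappa_0,u^{1/2}\}$ gives the last row of the table. Bordering $A$ with zeros and appending a 1 to $b$ gives a singular inconsistent example.

## 4. Accuracy of MINARES

### 4.1. Properties of $T$

For $j\le k$ define the exact quantities

$$
\psi_j^\star=\min_{y\in\mathcal E_j}\|Te_1-T^2y\|,\qquad
\sigma_j=\min_{0\ne y\in\mathcal E_j}\frac{\|Ty\|}{\|y\|},
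$$

and let $y_j^\star$ attain the first minimum. Both sequences are nonincreasing.

The first lemma says that $R_j$ cannot be nearly singular unless the previous iteration was already accurate.

**Lemma 4.1.** *For $1\le j\le k$, $\ \psi_{j-1}^\star\le\sqrt2\,\sigma_j$.*

Every $x$ satisfies $\|Ax\|\le\kappa\|A^2x\|$, even if $A$ is singular. The next lemma transfers this inequality to $T$ in spite of the loss of orthogonality. Its proof uses Chen's dilation [1] of a contraction introduced by Paige [10], which is a form of the backward analysis begun by Greenbaum [5].

**Lemma 4.2.** *If (2.1) holds, then every $y\in\mathcal E_k$ satisfies*

$$
\|Ty\|\le\kappa\|T^2y\|+O(k^2\nu)\,(\kappa\|Ty\|+\|y\|).
$$

### 4.2. The error bound

Let $0<\tau\le1$ be a tolerance and let $C_0\ge1$ be a sufficiently large absolute constant. We consider an iteration $k\ge1$ for which

$$
\psi_0,\dots,\psi_{k-1}>\tau,\qquad \tau\ge C_0k^2\nu K,\qquad\text{where }K=\min\{\kappa,1/\tau\}. \tag{4.1}
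$$

The first condition says that the tolerance has not been met earlier. The second keeps the tolerance above the rounding level.

**Lemma 4.3.** *Under (4.1), the following hold for $1\le j\le k$:*

- *(a) $\tau<\psi_{j-1}\le2\psi^\star_{j-1}\le3\sigma_j$;*
- *(b) $\|Ty\|\le3K\|T^2y\|$ for all $y\in\mathcal E_j$;*
- *(c) $\|y_j^\star\|\le5jK$.*

**Theorem 4.4.** *Let $A$ be symmetric, possibly indefinite or singular, with $\|A\|=\|b\|=1$. Under (4.1), $k=O(K\log(2/\tau))$, the divisors in (2.2) are nonzero, and MINARES satisfies*

$$
\|Ar_k\|\le2\sqrt k\,\psi_k+O\big(k^{5/2}(\nu K+uK^2)\big).
$$

The cube root arises from balancing $\tau$ against $u/\tau^2$. For a well-conditioned singular matrix, the rounding term is linear in the precision, however inconsistent the system is.

## 5. MINARES-QLP

The term $uK^2$ comes from (2.2) alone. To remove it, we keep all the scalars of MINARES and form $B_k=U_kR_k$, which is upper triangular with four superdiagonals. We then update

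$$
B_kP_k=L_k,\qquad L_ks=z_k,\qquad [p_1\ \cdots\ p_k]=V_kP_k,\qquad x_k=\sum_{i=1}^ks(i)\,p_i,
$$

with $P_k$ orthogonal and $L_k$ lower triangular. In exact arithmetic $x_k=V_kB_k^{-1}z_k$ is the MINARES iterate.

**Algorithm 1 (MINARES-QLP).** Start with $\tilde x=0$. At iteration $k$, replace (2.2) by the following steps, omitting nonpositive indices.

1. Border $L_{k-1}$ with a zero row and the new column of $B_k$. Set $p_k=v_k$.
2. For $i=k-4,\dots,k-1$, reflect columns $i$ and $k$ to annihilate entry $(i,k)$. Apply the same reflection to $p_i$ and $p_k$.
3. Compute $s(k-4)$ by forward substitution and set $\tilde x\leftarrow\tilde x+s(k-4)\,p_{k-4}$.
4. If $\psi_k\le\tau$, compute $s(k-3),\dots,s(k)$ and return $x_k=\tilde x+\sum_{i=k-3}^ks(i)\,p_i$.

The matrix $L_k$ has four subdiagonals. After iteration $k$, its first $k-4$ columns and the vectors $p_1,\dots,p_{k-4}$ never change.

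The vector operations in steps 1–3 can be done entry by entry, so only $\tilde x,p_{k-3},\dots,p_k$ are stored. These five vectors replace $x_k,w_{k-1},w_k,d_{k-1},d_k$. The update costs $26n$ flops in place of $12n$, and the matrix-vector products are unchanged.

**Theorem 5.1.** *Under the assumptions of Theorem 4.4, the vector $x_k$ formed in step 4 satisfies*

$$
\|Ar_k\|\le2\sqrt k\,\psi_k+O(k^{5/2}\nu K).
$$

## 6. Stopping rules

**Corollary 6.1.** *Let $\|A\|=\|b\|=1$ and let $k_{\max}$ be an iteration limit. Put*

$$
\eta=\min\{\nu\kappa^2,\nu^{1/3}\}\ \text{ for MINARES},\qquad
\eta=\min\{\nu\kappa,\nu^{1/2}\}\ \text{ for MINARES-QLP},
$$

*and suppose $\tau=C_0k_{\max}^2\eta\le1$. If the test $\psi_k\le\tau$ is first met at some $k\le k_{\max}$, then*

$$
\|Ar_k\|=O(k_{\max}^{5/2}\,\eta).
$$

*The test is met if $k_{\max}$ exceeds a sufficiently large constant times $K\log(2/\tau)$.*

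Here $\kappa$ may be replaced by any upper bound, including $\infty$, so the rule needs no estimate of the smallest singular value.

We do not claim that the powers of $k$ are sharp. They matter when the iteration count is a power of $1/\nu$. Even then a guarantee remains: with $\tau=\nu^{1/5}$ and $\nu$ small enough, Theorem 4.4 shows that MINARES stops on every symmetric system with $\|Ar_k\|=O(\nu^{1/10}\log^{5/2}(1/\nu))$.

## 7. Summary

With a suitable stopping rule, and up to factors polynomial in $n$ and $k$, the worst-case relative A-residual of MINARES is $\min\{u\kappa^2,u^{1/3}\}$. The lower bound already occurs for a positive definite system of order 4 and an inconsistent Neumann problem of order 5. MINARES-QLP lowers the level to $\min\{u\kappa,u^{1/2}\}$ with no extra storage or products, and no solver can do better in the worst case.

We have not run numerical experiments. Preconditioning, the solver CAR of [7], and lower bounds for implementations with fused multiply-adds are not covered.

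## Appendix A. Proofs

We use three standard facts [6, chapters 3, 8, and 19].

- **(F1)** Applying $s$ computed plane reflections to a vector equals applying exactly orthogonal ones to a vector with relative perturbation $O(su)$. The exact reflections do not depend on the vector to which they are applied.
- **(F2)** Substitution with a triangular matrix $R$ of bounded bandwidth is exact for a matrix $R+E$ with $|E|\le O(u)|R|$.
- **(F3)** A computed sum $\sum_{j\le k}\zeta_jd_j$ has error $O(ku)\sum_j|\zeta_j|\,\|d_j\|$.

Each row of $W_k$ and of $D_k$ is obtained by a substitution. Inspection of (2.2) gives

$$
\begin{aligned}
W_kR_k&=V_k+G,& Ge_j&=O(u)(1+\|w_{j-1}\|+\|w_{j-2}\|),\\
D_kU_k&=W_k+H,& |H|&\le O(u)|D_k||U_k|.
\end{aligned} \tag{A.1}
$$

Constants hidden in $O(\cdot)$ do not depend on $C_0$ or $\delta_0$.

### Proof of Lemma 2.1

The first $j$ reflections turn $T_{j+2,j+1}^T$ into a matrix whose first $j$ rows are $N_j^T$ and whose first $j$ columns are $R_j$ above a zero row. The second set of reflections turns $N_j$ into $U_j$. In both reductions each column is changed by a bounded number of reflections, so (F1) gives errors $O(\sqrt k\,u)$.

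The right-hand side is $Te_1+O(\nu)$ and undergoes at most $2k$ reflections. The relation for $U_jR_j$ follows by multiplying the others. ∎

### Proof of Theorem 3.1

**The data.** Let $\bar A$ be the first four columns of $A$. We have

$$
x^TA^{(4)}x=(x(1)+x(2))^2+\delta(x(2)+x(3))^2+(x(3)+x(4))^2+\theta x(4)^2.
$$

Each $x(i)$ is an alternating sum of at most four of these linear forms, so $\lambda_{\min}(A^{(4)})\ge\delta/16$. The same bound holds for $\sigma_{\min}(\bar A)$ and, by interlacing, for the nonzero eigenvalues of $A^{(5)}$. Also, $A$ is within $O(\delta)$ of a matrix of rank two and norm 2. Hence $\kappa\asymp1/\delta$.

The Lanczos process is exact, with $v_j=e_j$ and $T=A$, as is known for Jacobi matrices [11]. The only operation to check is the norm of $\theta e_5$. The square root of the rounded $\theta^2$ is within $u\delta$ of $\theta$, while the floating-point neighbors of $\theta$ are $2u\delta$ away. So it rounds to $\theta$.

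Let $a$ be the solution of $\bar A^Ta=e_4$ in $\operatorname{range}(A)$:

$$
a=\frac{(-1,1,-1,1)}{\theta}\quad(n=4),\qquad a=\frac{(-1,1,-1,1,4)}{5\theta}\quad(n=5).
$$

In both cases

$$
\|a\|\asymp\frac1\delta,\qquad |a(1)|\ge\frac{2}{15\delta},\qquad \frac{a(1)}{\|a\|^2}=-\frac\theta4. \tag{A.2}
$$

**The early iterates.** For $k\le3$, the computed $x_k$ lies in $\mathcal E_3$. Hence

$$
(A^\dagger a)^TAr_k=a^T(e_1-Ax_k)=a(1).
$$

Since $\|A^\dagger a\|=O(\delta^{-2})$, we get $\|Ar_k\|\ge c\delta$.

Up to $O(\delta)$, the first iteration gives $\lambda_1=\gamma_1=\zeta_1=\sqrt2$ and $\mu_1=2$. So $x_1=e_1/2+O(\delta)$ and $Ar_1=O(\delta)$.

**The scalars at $k=4$.** We drop the subscript from $R,U,N,W,D,z$. Let $Q$ be the first four columns of $Q_4$. Lemma 2.1 gives

$$
\bar A=QR+O(u),\qquad N=AQ+O(u).
$$

Moreover $A=AQQ^T+O(u)$. This is trivial for $n=4$. For $n=5$, the last column $q_5$ of $Q_4$ satisfies $\bar A^Tq_5=O(u)$ and $\xi^TAq_5=0$, whence $Aq_5=O(u)$.

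It follows that $\|R^{-1}\|$ and $\|U^{-1}\|$ are $O(1/\delta)$, and that $Ae_1=NQ^Te_1+O(u)$. Thus $\bar z_4=(UQ^Te_1,0,0)+O(u)$, and $\psi_4=O(u)$.

Define $t=U^{-1}z$ and $y=R^{-1}t$ exactly. Then

$$
t=Q^Te_1+O(u/\delta),\qquad y=O(1/\delta),\qquad A^2y=Ae_1+O(u/\delta). \tag{A.3}
$$

Put $q=Qe_4$ and $\omega_j=R^{-1}e_j$. Then

$$
\bar A^Tq=\lambda_4e_4+O(u),\qquad q=\bar A\omega_4+O(u/\delta).
$$

The first relation determines the part of $q$ in $\operatorname{range}(\bar A)=\operatorname{range}(A)$ to within $O(u/\delta)$. The second bounds the remaining part by $O(u/\delta)$. Hence $q=\lambda_4a+O(u/\delta)$ and $\lambda_4\|a\|=1+O(u/\delta)$. In particular $\lambda_4\asymp\delta$.

Let $f(x)=e_1^TAx=x(1)+x(2)$. Both $t(4)$ and $f(\omega_4)$ equal $q(1)+O(u/\delta)$. By (A.2),

$$
y(4)=\frac{t(4)}{\lambda_4}=a(1)\big(1+O(u/\delta)\big),\qquad f(\lambda_4\omega_4)=-\frac\theta4+O(u). \tag{A.4}
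$$

From the first two columns of $A$,

$$
\lambda_1=\sqrt2+O(u),\qquad \gamma_1/\lambda_1=1+O(\delta),\qquad \lambda_2=\sqrt{3/2}\,\delta+O(u).
$$

The second reflection has sine $\delta/\lambda_2$ and $\beta_4=1$, so $\varepsilon_2=(\delta/\lambda_2)(1+O(u))\asymp1$. Also $\lambda_3\ge\beta_4-O(u)=1-O(u)$.

**The second recurrence is harmless.** Rows 1 and 4 of $N_2$ form $\operatorname{diag}(\lambda_1,\varepsilon_2)$, so $\|U_2^{-1}\|=O(1)$.

Because $N$ is within $O(\delta)$ of rank two, there is a plane in $\mathbb R^4$ on which $\|Uv\|=O(\delta)\|v\|$. Split $v=(v',v'')$ into halves. On that plane, the first two rows of $U$ give $\|v\|=O(\|v''\|)$, so $v\mapsto v''$ is onto. Therefore rows 3 and 4 of $U$ are $O(\delta)$.

By (F2), $W$, $d_1$, and $d_2$ are $O(1/\delta)$, and $d_3,d_4$ are $O(1/\delta^2)$. Thus $\|d_j\|\,\|e_j^TU\|=O(1/\delta)$ for every $j$. Since $z=Ut$ and $t=O(1)$, relations (A.1) and (F3) give

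$$
x_4=Wt+O(u/\delta).
$$

**The first recurrence is not.** In (A.1), the first two columns of $G$ are $O(u)$ and the others are $O(u/\delta)$. Solving $(W-R^{-1})R=G$ column by column gives

$$
w_j=\omega_j+O(u/\delta)\quad(j\le3),\qquad \lambda_4w_4=\lambda_4\omega_4+O(u/\delta)=O(1).
$$

Let $h$ be the computed numerator of $w_4$ in (2.2). Then $h=\lambda_4w_4+O(u)=O(1)$, and

$$
x_4-y=y(4)\,(h-\lambda_4\omega_4)+O(u/\delta)=O(u/\delta^2). \tag{A.5}
$$

For $i=1,2$, the entry $-h(i)$ is the computed sum of the rounded products $\gamma_3w_3(i)$ and $\varepsilon_2w_2(i)$. The second product has modulus

$$
\frac{\delta}{\lambda_2^2}(1+O(\delta))=\frac{2}{3\delta}(1+O(\delta)).
$$

So does the first, because $h(i)=O(1)$. Both therefore have modulus at least $1/(2\delta)$, and every floating-point number of that size is an integer multiple of $u/\delta$. Their sum is such a multiple of modulus $O(1)$, so it is computed exactly. Hence $f(h)$ is an integer multiple of $u/\delta$.

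On the other hand, $\theta/4=\delta/4+u/(2\delta)$ lies midway between two such multiples. By (A.4) and (A.5),

$$
|f(x_4-y)|\ge|a(1)|\,\frac{u}{2\delta}\,(1-O(\delta)).
$$

Finally, $e_1^TA^2=2(e_1+e_2)^T+O(\delta)$. With (A.2), (A.3), and (A.5),

$$
\|Ar_4\|\ge2|f(x_4-y)|-O(u/\delta)\ge\frac{2u}{15\delta^2}(1-O(\delta))\ge\frac{u}{8\delta^2}
$$

when $\delta_0$ is small enough. ∎

### Proof of Theorem 3.2

Let $s=x(1)+x(2)$ and $d=x(1)-x(2)$. In an orthonormal eigenvector basis of $A$, the components of $A(b-Ax)$ are

$$
\sqrt2\,(1+b(2)-2s)\qquad\text{and}\qquad\sqrt2\,\delta\,(1-b(2)-2\delta d).
$$

If both $|x(i)|\ge1/(16\delta)$, then $2s$ and $1$ are multiples of $u/(4\delta)=2b(2)$. The first component then has modulus at least $b(2)=u/(8\delta)$.

Otherwise $|d|\le|s|+1/(8\delta)$. If $|s|\ge1$, the first component has modulus at least $1/2$. If $|s|<1$, then $2\delta|d|\le1/2$ and $b(2)\le1/16$, so the second has modulus at least $\delta/2$. ∎

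### Proof of Lemma 4.1

Since $\beta_2,\dots,\beta_j>0$, we have $\mathcal E_i=\operatorname{span}\{e_1\}+T\mathcal E_{i-1}$ for $i\le j$.

Suppose $\sigma_j=0$, and write a nonzero null vector in $\mathcal E_j$ as $ae_1-Ty$ with $y\in\mathcal E_{j-1}$. It is orthogonal to $\operatorname{range}(T)$, so $a\ne0$ and $\psi^\star_{j-1}=0$.

Otherwise choose $\omega_i\in\mathcal E_i$ for $i\le j$ so that the vectors $q_i=T\omega_i$ are orthonormal. Write

$$
\omega_i=a_ie_1+s_i,\qquad s_i\in\operatorname{span}\{q_1,\dots,q_{i-1}\},\qquad a=(a_1,\dots,a_j).
$$

For $l<i$, symmetry gives $q_l^T\omega_i=\omega_l^Tq_i=a_l\,e_1^Tq_i$. The part of $\omega_i$ orthogonal to $q_1,\dots,q_{i-1}$ has norm at most $|a_i|$. Hence

$$
\sigma_j^{-2}\le\sum_i\|\omega_i\|^2\le\sum_i\big(a_i^2+(e_1^Tq_i)^2\|a\|^2\big)\le2\|a\|^2.
$$

The vector $v=\sum_ia_i\omega_i/\|a\|^2$ has the form $e_1-Ty$ with $y\in\mathcal E_{j-1}$. It satisfies $\|Tv\|=1/\|a\|\le\sqrt2\,\sigma_j$. ∎

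### Proof of Lemma 4.2

Normalize the columns of $V$ exactly, which preserves (2.1). Write $V^TV=I+\Gamma+\Gamma^T$ with $\Gamma$ strictly upper triangular.

The matrix $X=\Gamma T-T\Gamma$ is upper triangular, and its diagonal entries are $O(\nu)$ by the last relation in (2.1). Above the diagonal it agrees with $V^TVT-TV^TV$. By (2.1) and the symmetry of $V^TAV$, those entries are $O(\nu)$ in the first $k+1$ columns. Thus $X$ has norm $O(k\nu)$ on $\mathcal E_{k+1}$.

Put $M=(I+\Gamma)^{-1}$ and $S=I-M$. Both map $\mathcal E_{k+1}$ into itself, $S^m=0$, and

$$
S^TS+(VM)^T(VM)=I,\qquad ST-TS=TM-MT=MXM.
$$

So $\|S\|\le1$, $\|VM\|\le1$, and $\|M\|\le2$. By telescoping, the map

$$
Zy=(VMS^iy)_{i=0}^{m-1}
$$

is an isometry.

Let $\mathbf A=\operatorname{diag}(A,\dots,A)$ have $m$ blocks. For $y\in\mathcal E_{k+1}$, block $i$ of $(\mathbf AZ-ZT)y$ is

$$
FMS^iy+VMXMS^iy-\sum_{l=0}^{i-1}VMS^{i-1-l}MXMS^ly .
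$$

The first two terms are $O(k\nu)\|y\|$ in each block. For fixed $l$, the terms of the sum, stacked over $i$, form part of $Z(MXMS^ly)$ and have total norm $O(k\nu)\|y\|$. Therefore

$$
\|(\mathbf AZ-ZT)y\|=O(k^2\nu)\|y\|\qquad(y\in\mathcal E_{k+1}).
$$

Now let $y\in\mathcal E_k$. The part of $ZTy$ in the null space of $\mathbf A$ is $O(k^2\nu)\|y\|$. The remaining part has norm at most

$$
\kappa\|\mathbf AZTy\|\le\kappa\|T^2y\|+O(k^2\nu)\,\kappa\|Ty\|.
$$

Adding the two bounds proves the lemma. ∎

### Proof of Lemma 4.3

We use induction on $j$, starting from $y_0^\star=0$. Suppose (c) holds for $j-1$. Substituting $y_{j-1}^\star$ into Lemma 2.1 and using (4.1) gives

$$
\psi_{j-1}\le(1+O(u))\psi^\star_{j-1}+O(k\nu)(1+5kK)\le\tfrac32\psi^\star_{j-1}+\tfrac14\tau .
$$

Since $\tau<\psi_{j-1}$, we get $\psi_{j-1}\le2\psi^\star_{j-1}$. Lemma 4.1 completes (a).

By (a), $\|y\|\le3\|Ty\|/\tau$ on $\mathcal E_j$. If $K=1/\tau$, then (b) follows from $\|Ty\|^2\le\|y\|\,\|T^2y\|$. If $K=\kappa$, the last term in Lemma 4.2 is at most

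$$
O(k^2\nu)(\kappa+3/\tau)\|Ty\|\le\tfrac23\|Ty\|,
$$

and (b) follows again.

By orthogonality of least-squares residuals, $\|T^2(y_j^\star-y_{j-1}^\star)\|\le\psi^\star_{j-1}\le\sqrt2\,\sigma_j$. With (b), this gives $\|y_j^\star-y^\star_{j-1}\|\le3\sqrt2K\le5K$, which proves (c). ∎

### Proof of Theorem 4.4

**The iteration count.** For even $l$, dividing the Chebyshev polynomial of degree $l+1$ by its argument and rescaling gives a polynomial $\pi$ of degree $l$ with

$$
\pi(0)=1,\qquad \|T\pi(T)\|\le\|T\|/(l+1).
$$

If $j+l<k$, the vector $v=\pi(T)(e_1-Ty_j^\star)$ lies in $\mathcal E_k$ and equals $e_1-Ty$ for some $y\in\mathcal E_{j+l}$. Lemma 4.3(b) gives

$$
\psi^\star_{j+l}\le\|Tv\|\le3K\|T^2v\|\le\frac{3K\|T\|}{l+1}\,\psi_j^\star .
$$

So $\psi_j^\star$ halves every $O(K)$ iterations. Since $\psi_0^\star=O(1)$ and $\psi^\star_{k-1}>\tau/2$, we have $k=O(K\log(2/\tau))$.

**The triangular factors.** Let $y\in\mathcal E_j$ with $j\le k$. By Lemma 4.3,

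$$
\|Ty\|\ge\frac{\tau}{3}\|y\|,\qquad\|T^2y\|\ge\frac{\tau}{9K}\|y\|.
$$

By (4.1), the errors in Lemma 2.1 are small relative to these bounds. So $\|R_jy\|$ is within a factor of two of $\|Ty\|$, and $\|U_jR_jy\|\ge\|T^2y\|/2$. Hence

$$
\|R_j^{-1}\|\le2/\sigma_j,\qquad\|U_j^{-1}\|\le12K. \tag{A.6}
$$

In particular, the divisors in (2.2) are nonzero. Applying (F2) to each row gives

$$
\|W_j\|_F=O(\sqrt k/\sigma_j),\qquad\|D_j\|_F=O(\sqrt k\,K/\sigma_j).
$$

Put $\sigma_0=1$. Then (A.1) yields

$$
Ge_j=O(u\sqrt k/\sigma_{j-1}),\qquad He_j=O(u\sqrt k\,K/\sigma_j). \tag{A.7}
$$

**The coefficients.** Two reflections produce $\zeta_i$ from the entries that define $\psi_{i-1}$. So $|\zeta_i|\le2\psi_{i-1}\le6\sigma_i$. Define exactly

$$
\Delta_i=\zeta_i(U_kR_k)^{-1}e_i\in\mathcal E_i,\qquad y=\sum_{i\le k}\Delta_i,\qquad t=R_ky.
$$

By (A.6), $R_k\Delta_i$ and $T\Delta_i$ are $O(K\sigma_i)$, and $\Delta_i=O(K)$. Only terms with $i\ge j$ contribute to $t(j)$. Therefore

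$$
\|y\|=O(kK),\qquad t(j)=O(kK\sigma_j). \tag{A.8}
$$

We also claim that

$$
y(j)=O(kK^2\sigma_{j-1}). \tag{A.9}
$$

For $j=1$ this follows from (A.8). Let $2\le j\le i$, and take a unit vector $s\in\mathcal E_{j-1}$ with $\|Ts\|=\sigma_{j-1}$. Let $\Delta'$ be the part of $\Delta_i$ orthogonal to $s$, so that $\Delta'(j)=\Delta_i(j)$.

Suppose $\Delta'\ne0$. The plane spanned by $s$ and $\Delta'$ lies in $\mathcal E_i$, so it contains a unit vector $v$ of the hyperplane $T\mathcal E_{i-1}$. By Lemma 4.3(b),

$$
1\le3K\|Tv\|\le3K\big(\sigma_{j-1}+\|T\Delta'\|/\|\Delta'\|\big).
$$

Since $\|T\Delta'\|\le\|T\Delta_i\|+\sigma_{j-1}\|\Delta_i\|$, it follows that

$$
\|\Delta'\|\le3K\big(2\sigma_{j-1}\|\Delta_i\|+\|T\Delta_i\|\big)=O(K^2\sigma_{j-1}).
$$

Summing over $i\ge j$ proves (A.9).

**The iterate.** By (A.1),

$$
D_kz_k=D_kU_kt=V_ky+Gy+Ht.
$$

In the products $Gy$ and $Ht$, the factors $\sigma_{j-1}$ and $\sigma_j$ of (A.8) and (A.9) cancel those of (A.7). Also $|\zeta_j|\,\|d_j\|=O(\sqrt k\,K)$, which controls the summation error through (F3). Thus

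$$
x_k=V_ky+O(k^{5/2}uK^2). \tag{A.10}
$$

For any $y'\in\mathcal E_k$, relation (2.1) gives

$$
A(b-AV_ky')=V(Te_1-T^2y')+O(\sqrt k\,\nu)(1+\|y'\|).
$$

Now $\|V\|\le\sqrt{k+2}\,(1+O(\nu))$, so Lemma 2.1 implies

$$
\|A(b-AV_ky')\|\le2\sqrt k\,\big(\psi_k+\|U_kR_ky'-z_k\|\big)+O(k^{3/2}\nu)(1+\|y'\|). \tag{A.11}
$$

Take $y'=y$, for which $U_kR_ky=z_k$, and apply (A.8) and (A.10). ∎

### Proof of Theorem 5.1

The scalars of section 2.2 are unchanged, so (A.6), (A.8), and (A.11) remain valid.

The computed $B_k$ is $U_kR_k+O(u)$. Its row $i$ is changed only in iterations $i,\dots,i+4$, hence by a bounded number of reflections. By (F1) and (F2), there is an exactly orthogonal $P_k$ such that $y'=P_ks$ satisfies

$$
(U_kR_k+E)y'=z_k,\qquad E=O(\sqrt k\,u).
$$

By (A.6) and Lemma 4.3(a), $\|(U_kR_k)^{-1}\|=O(K/\tau)$. Condition (4.1) then gives $\|(U_kR_k)^{-1}E\|\le1/2$. Hence the substitution is well defined, and

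$$
\|y'\|\le2\|y\|=O(kK),\qquad \|U_kR_ky'-z_k\|=O(k^{3/2}uK).
$$

Each row of $V_k$ undergoes at most $4k$ reflections. So $[p_1\ \cdots\ p_k]=(V_k+E')P_k$ with $\|E'\|_F=O(k^{3/2}u)$. By (F3), the summation error is $O(ku)\,\|s\|\,\|V_k+E'\|_F$. Therefore

$$
x_k=V_ky'+O(k^{5/2}uK),
$$

and (A.11) completes the proof. ∎

### Proof of Corollary 6.1

For MINARES, let $K_0=\min\{\kappa,\nu^{-1/3}\}$, so that $\eta=\nu K_0^2$. For MINARES-QLP, let $K_0=\min\{\kappa,\nu^{-1/2}\}$, so that $\eta=\nu K_0$. In either case $K\le K_0$, and the second condition in (4.1) holds for all $k\le k_{\max}$.

If the test is first met at $k\ge1$, the bound follows from Theorem 4.4 or 5.1. If it is met at $k=0$, then $\|Ar_0\|\le\psi_0+O(\nu)$. If it is not met, then (4.1) holds with $k=k_{\max}$, and so $k_{\max}=O(K\log(2/\tau))$. ∎
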